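# Best-of-Both-Worlds Stochastic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic shortest path (SSP) problem, a player repeatedly steers a Markov decision process (MDP) to a goal and observes the losses along its route. Algorithms that adapt to both stochastic and adversarial losses are known for loop-free MDPs. SSP has cycles, however, and unrolling them multiplies both regret bounds by powers of the hitting time. We avoid this by treating an episode as one action of a multi-play semi-bandit, in which each state-action pair is a single arm played a random number of times.

For known transitions and bandit feedback, we give one algorithm with two guarantees. In the adversarial regime, it attains the minimax regret $\tilde O(\sqrt{DMSAT})$ over $T$ episodes with $S$ states and $A$ actions, where $D$ is the diameter and $M$ bounds the optimal hitting time. In the stochastic regime with a unique optimal policy, it attains $O(\log T)$ variance-dependent regret, and no hitting time multiplies an inverse gap. The algorithm also tolerates corruption and adapts to the optimal cumulative loss and the quadratic variation. Finally, we prove lower bounds for both gap-dependent terms.

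## 1 Introduction

The stochastic shortest path (SSP) problem is the basic model of goal-oriented sequential decision-making (Bertsekas and Tsitsiklis, 1991). It contains finite-horizon and discounted MDPs, and it describes routing and navigation tasks in which the player's choices determine the length of an episode. Its minimax regret under adversarial losses and known transitions was determined by Chen, Luo and Wei (2021). Under stochastic losses, other algorithms achieve polylogarithmic regret (Chen, Jain and Luo, 2022).

A player rarely knows which regime it faces. *Best-of-both-worlds* (BOBW) algorithms address this, but their theory for episodic MDPs assumes that no state is visited twice (Jin and Luo, 2020; Jin, Huang and Luo, 2021). To our knowledge, it has remained open whether one SSP algorithm can be minimax optimal against an adversary and have logarithmic regret under stochastic losses.

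In this paper, we answer this question affirmatively for known transitions. We start from the multi-play combinatorial semi-bandit of Nakamura, Kuroki and Chen (2025). Their GenLBINFV algorithm pools all plays of an arm, weights them by the expected number of plays, and tunes a logarithmic barrier to the pooled residual. The squared residual grows linearly with the number of plays under independent noise, and at most quadratically under an adversary. In SSP, this is the difference between paying for the variance along a route and paying for its length.

Applying the idea to SSP requires three further steps.

1. The number of plays is unbounded. We use a linear constraint that places half of every arm's expected plays in an initial window and keeps the optimal policy exactly feasible.
2. GenLBINFV suppresses the noise of arms that are played close to their maximum number of times, but optimal visit counts in SSP need not be maximal. We instead identify, through leverage scores, the arms that flow conservation holds in place.
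3. The minimax rate uses a bias that would distort the gaps. We activate it only when an observable regret bound becomes large, and Markov's inequality pays for false alarms.

The resulting algorithm is Projected LBINFV (ProjLBINFV).

**Table 1.** Regret bounds for SSP. Constants and lower-order adversarial terms are omitted. $H'=\tilde O(M_{\max})$ is the depth of the unrolled MDP, and $H=\lceil 2SM_{\max}\rceil$ suffices. The remaining notation is defined in Section 2.

| Reference | Stochastic | Adversarial |
|---|---|---|
| Chen, Luo and Wei (2021) | – | $\tilde O(\sqrt{DMSAT})$ |
| Jin and Luo (2020), after unrolling | $\mathrm{poly}(H')\big(\sum_j\frac1{\Delta_j}+\frac S{\Delta_{\min}}\big)\log T$ | $\mathrm{poly}(H')\sqrt{SAT}$ |
| **ProjLBINFV** | $\big(\sum_j\frac{\sigma_j^2}{\Delta_j}+\frac{S\sqrt A\,V}{\Delta_{\min}}+SAH\big)\log(SAT)$ | $\sqrt{DMSAT\log(SAT)}$ |
| Lower bounds (Section 2.5) | $\sum_j\frac{\sigma_j^2}{\Delta_j}\log T$ and $\frac{SV}{\Delta_{\min}}\log T$ | $\sqrt{DMSAT}$ |

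## 2 Preliminaries

This section defines the problem and its three regimes. It then covers applications, earlier work and lower bounds.

### 2.1 Stochastic Shortest Path (SSP) Problem

There are $S$ non-goal states, $A\ge2$ actions, an initial state $s_0$, a goal, and a known transition kernel $P$. We call each of the $d=SA$ state-action pairs an *arm*, and write $s(i)$ for the state of arm $i$.

In episode $t\in[T]$, the environment assigns to each arm $i$ a distribution $\mathcal D_i(t)$ on $[0,1]$ with mean $\ell_i(t)$. It draws losses $L_{i,1}(t),L_{i,2}(t),\dots$ from this distribution, and all draws are independent given the past. The player follows a policy of finite expected length from $s_0$ to the goal, and pays $L_{i,j}(t)$ at its $j$-th play of arm $i$. It sees the losses it paid when the episode ends.

A stationary policy is *proper* if it reaches the goal almost surely from every state. The comparator $\pi^*$ is a deterministic proper policy specified below. Let $x_i^*$ be its expected number of plays of arm $i$ in an episode. The regret is

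$$R_T=\mathbb E\Big[\text{total loss of the player}-\sum_{t=1}^T\langle\ell(t),x^*\rangle\Big].$$

We write $u^*=(u,\pi^*(u))$ for each state $u$. The set of these arms is $I^*$, and its complement is $J^*$. Let $G(s,u)$ be the expected number of visits to $u$ when $\pi^*$ starts at $s$. The numbers $M$ and $M_{\max}$ bound its expected hitting times:

$$M\ge\sum_uG(s_0,u)=\|x^*\|_1,\qquad M_{\max}\ge\max_s\sum_uG(s,u).$$

The *diameter* $D\ge1$ is the maximum, over starting states, of the smallest expected time to reach the goal.

### 2.2 Considered Regimes

In the *adversarial regime*, the distributions are arbitrary and are fixed before the game. Point masses give the usual adversarial SSP model. Among proper policies, $\pi^*$ minimizes the loss-to-go for $\sum_t\ell(t)$ from every state. Such a policy exists: add $\epsilon>0$ to all losses, apply Bertsekas and Tsitsiklis (1991), and let $\epsilon\to0$ along a sequence with a common optimal policy.

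In the *stochastic regime*, $\mathcal D_i(t)=\mathcal D_i$ has mean $\ell_i$ and variance $\sigma_i^2$. With $v^*$ the loss-to-go of $\pi^*$ for $\ell$, define

$$\Delta_i=\ell_i+\sum_sP(s|i)v^*(s)-v^*(s(i)),\qquad V=\max_i\Big\{\sigma_i^2+\sum_{s,u}P(s|i)G(s,u)\sigma_{u^*}^2\Big\}.$$

Thus $V$ is the largest loss variance accumulated by playing one arm and then following $\pi^*$. Since $\sigma_i^2\le\ell_i$, we have $V\le\frac14+\max_sv^*(s)\le\frac14+D$, however long the optimal route is. For the logarithmic bounds we assume a unique optimal policy, that is, $\Delta_{\min}=\min_{j\in J^*}\Delta_j>0$.

In the *stochastic regime with adversarial corruptions*, the environment may replace $\mathcal D_i$ by a distribution $\mathcal D_i(t)$ that depends on the past. Let $\varepsilon_t$ be the largest 1-Wasserstein distance between $\mathcal D_i(t)$ and $\mathcal D_i$ over all arms, and let $C=\mathbb E\sum_t\varepsilon_t$. The comparator, gaps and variances are those of the uncorrupted instance. We set $C=0$ in the other two regimes.

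### 2.3 Typical Applications of SSP

**Routing over unreliable links.** A packet is retransmitted until it crosses a link, and every attempt has its own cost. The cheapest route may involve many inexpensive attempts, so that $M$ is much larger than $V$.

**Finite-horizon control.** A layered MDP is an SSP without cycles. Our results apply with $H$ equal to the number of layers, and the term $\sum_j\sigma_j^2/\Delta_j$ then carries no horizon factor.

### 2.4 Related Works

Adversarial SSP was introduced by Rosenberg and Mansour (2021). Chen, Luo and Wei (2021) obtained the minimax rates for known transitions. Later work treats unknown transitions (Chen and Luo, 2021; Chen, Luo and Rosenberg, 2022) and sparse losses (Johnson et al., 2025). These papers do not prove logarithmic regret. The polylogarithmic bound of Chen, Jain and Luo (2022) allows unknown transitions but requires stochastic losses.

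BOBW algorithms for layered MDPs were developed by Jin and Luo (2020), Jin, Huang and Luo (2021), and Dann, Wei and Zimmert (2023a). Li, Tsuchiya and Yamanishi (2026a,b) give data- and variance-dependent refinements. To use such algorithms in SSP, one must duplicate every state across $H'$ layers. The copies are then learned separately, which produces the factors in Table 1 even if truncation preserves the gaps. The black-box reduction of Dann, Wei and Zimmert (2023b) depends on the gap between the two best policies, which can be exponentially smaller than $\Delta_{\min}$.

We use several established techniques:

- The pooled estimator is from Nakamura et al. (2025). Their arm-wise barrier weights build on Ito, Tsuchiya and Honda (2022) and Tsuchiya, Ito and Honda (2023).
- Our projection is a form of the loss shifting of Jin, Huang and Luo (2021). What we add is the choice of the shift through leverage scores.
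- The self-bounding argument follows Wei and Luo (2018) and Zimmert and Seldin (2021).
- One-way switching goes back to Bubeck and Slivkins (2012). Switching on an observable regret bound appears, with full information, in de Rooij et al. (2014).

### 2.5 Discussion on the Optimality

In the adversarial regime, Chen, Luo and Wei (2021) prove a worst-case lower bound of $\Omega(\sqrt{DMSAT})$ for large $T$, on instances whose optimal hitting time is of order $M\ge D+1$. Theorem 4.2 matches it up to a factor $\sqrt{\log(SAT)}$.

For the stochastic regime, Appendix D proves the following by a standard change of measure.

**Proposition 2.1.** *Consider an algorithm whose regret is $O(T^{2/3})$ on every stochastic instance with the given kernel, ties allowed.*

*(a) Let $J'$ consist of the arms $j\in J^*$ that have Bernoulli losses, satisfy $\ell_j\ge4\Delta_j$, and belong to a state visited by $\pi^*$. Then*

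$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac1{24}\sum_{j\in J'}\frac{\sigma_j^2}{\Delta_j}.$$

*(b) For every even $S\ge4$, $A\ge2$, $V\ge1$ and $\Delta_{\min}\in(0,\frac12]$, some instance with these parameters has*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{(S-2)V}{48\Delta_{\min}}.$$

Hence the first gap-dependent term of our bound cannot be improved in general, and the second can be improved by at most a factor $\sqrt A$. We do not claim that the gap-free term $SAH\log(SAT)$ is optimal.

## 3 Skewed Log-Barrier Algorithm

This section introduces the decision set and a fallback algorithm, SkewLB. The fallback adapts the skewed occupancy measures of Chen, Luo and Wei (2021), and its rate is theirs. We need a version that can start at a random time.

**Technical Assumptions.** The player knows $T$, $M$, and an integer $H$ with the following property:

$$\text{under }\pi^*\text{, at least half of the expected plays of each arm occur in the first }H\text{ steps.}\tag{1}$$

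Lemma A.1 shows that any $H\ge2SM_{\max}$ works. The bandit algorithm of Chen, Luo and Wei likewise takes a hitting-time bound and a horizon as inputs.

**Algorithm.** For $f\in\mathbb R^d$, let $\mathrm{out}f(s)=\sum_{i:s(i)=s}f_i$ and $\mathrm{in}f(s)=\sum_if_iP(s|i)$, where $s$ ranges over non-goal states. Let $\mathcal W$ be the polytope of tuples $w=(w_1,\dots,w_H,w_\infty)$ of nonnegative vectors satisfying

$$\mathrm{out}\,w_1=\mathbf 1_{s_0},\quad \mathrm{out}\,w_{h+1}=\mathrm{in}\,w_h\ \ (h<H),\quad \mathrm{out}\,w_\infty=\mathrm{in}\,w_H+\mathrm{in}\,w_\infty,\quad w_\infty\le\sum_{h\le H}w_h.$$

Each $w$ has an early, a total and a time-weighted occupancy:

$$e=\sum_{h\le H}w_h,\qquad x=e+w_\infty,\qquad z=\sum_{h\le H}h\,w_h.$$

These satisfy

$$\|e\|_1\le H,\qquad e\le x\le2e,\qquad z\le He,\qquad \mathrm{out}\,x-\mathrm{in}\,x=\mathbf 1_{s_0}.\tag{2}$$

To *execute* $w$, the player chooses among the arms of the current state in proportion to $w_h$ at step $h\le H$, and in proportion to $w_\infty$ afterwards. Let $N_i(t)$ be the number of plays of arm $i$ in the first $H$ steps of episode $t$, and let $Y_i(t)$ be their total loss.

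Put $n_i=\max_{w\in\mathcal W}x_i$. Arms with $n_i=0$ are never played, and we drop them from all vectors and sums in the algorithms. Define

$$\varphi_i(y)=\log\frac{2n_i}y,\qquad \gamma=1+\log(2dT),\qquad \lambda=\min\Big\{\frac1H,\sqrt{\frac{d\gamma}{DMT}}\Big\}.$$

When started after episode $\tau$, SkewLB uses the estimates $\hat\ell_i(t)=Y_i(t)/e_i(t)$ and executes

$$w(t)\in\arg\min_{w\in\mathcal W}\Big\{\Big\langle\sum_{\tau<k<t}\hat\ell(k),\,x+\lambda z\Big\rangle+\frac9\lambda\sum_i\varphi_i(x_i+\lambda z_i)\Big\}.$$

**Regret Analysis.** The cost of the fallback scales with the probability of using it.

**Theorem 3.1.** *In each regime and for every stopping time $\tau\le T$, SkewLB satisfies*

$$\mathbb E\sum_{t>\tau}\langle\ell(t),x(t)-x^*\rangle\le\frac{13d\gamma}\lambda\Pr[\tau<T]+\lambda HMC.$$

## 4 Projected LBINFV Algorithm

We now present the BOBW algorithm. Its inputs are those of Section 3. It does not know the regime, the gaps, the variances or $C$.

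**Algorithm.** ProjLBINFV runs optimistic follow-the-regularized-leader (OFTRL) on the pooled occupancy:

$$w(t)\in\arg\min_{w\in\mathcal W}\Big\{\Big\langle q(t)+\sum_{k<t}\hat\ell(k),\,x\Big\rangle+\sum_i\beta_i(t)\varphi_i(x_i)\Big\}.\tag{3}$$

The optimistic prediction, residual and loss estimate are

$$q_i(t)=\frac{\sum_{k<t}N_i(k)Y_i(k)}{H^2+\sum_{k<t}N_i(k)^2},\qquad Z_i(t)=Y_i(t)-N_i(t)q_i(t),\qquad \hat\ell_i(t)=q_i(t)+\frac{Z_i(t)}{e_i(t)}.\tag{4}$$

The barrier keeps $x_i(t)$ positive, so $e_i(t)>0$ by (2).

If $\beta_i$ were tuned to the raw residuals, it would grow like $\sqrt t$ on noisy optimal arms. However, when the player is close to a deterministic policy, flow conservation ties the arms of that policy to the rarely played ones. To use this, let $\Pi_t$ be the orthogonal projection onto the space of feasible relative changes

$$\mathcal T_t=\{\delta:\ \mathrm{out}(x(t)\circ\delta)=\mathrm{in}(x(t)\circ\delta)\},$$

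where $\circ$ is the entrywise product. The *leverage* of arm $i$ is $\chi_i(t)=(\Pi_t)_{ii}$.

For a vector $g$, let $g^{\rm hi}$ keep the coordinates with $\chi_i(t)>1/A$ and set the others to zero. Let $g^{\rm lo}=g-g^{\rm hi}$. We define

$$g_i(t)=\frac{x_i(t)}{e_i(t)}Z_i(t),\qquad r(t)=g(t)^{\rm hi}+\Pi_t\,g(t)^{\rm lo},\qquad \beta_i(t)=\sqrt{16H^2+\frac1\gamma\sum_{k<t}r_i(k)^2}.\tag{5}$$

The observable quantity $U_t=4\gamma\sum_i\beta_i(t+1)$ bounds the estimated regret of the first $t$ episodes, and it determines when to fall back.

> **Algorithm 1: ProjLBINFV**
>
> Set $\Theta=16d\gamma/\lambda$. For $t=1,\dots,T$:
> 1. Compute $w(t)$ by (3) and execute it.
> 2. Observe $N(t)$ and $Y(t)$, and update (4) and (5).
> 3. If $U_t>\Theta$, leave the loop and run SkewLB for all remaining episodes.

**Computational complexity.** Each episode requires one $d\times d$ projection and one linearly constrained convex program with $(H+1)d$ variables. As usual, the analysis treats its minimizer as exact. The time index serves only to describe feasible policies, and statistics are kept for just $d$ arms.

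**Regret Analysis.** We begin with the stochastic regime. Let

$$\Gamma=\sum_{j\in J^*}\frac{\sigma_j^2}{\Delta_j}+\frac{S\sqrt A\,V}{\Delta_{\min}},\qquad R^{\rm sto}=(\Gamma+SAH)\,\gamma.$$

All constants hidden in the theorems of this section are universal.

**Theorem 4.1.** *In the stochastic regime, ProjLBINFV achieves $R_T=O(R^{\rm sto})$.*

For the adversarial regime, let $L^*=\sum_t\langle\ell(t),x^*\rangle$. If all distributions are point masses, let $Q=\min_{\mu\in[0,1]^d}\sum_t\|\ell(t)-\mu\|_\infty^2$. Otherwise let $Q=\infty$.

**Theorem 4.2.** *In the adversarial regime, ProjLBINFV achieves*

$$R_T=O\Big(\sqrt{SA\gamma\,\min\{DMT,\ HL^*,\ H^2Q\}}+SAH\gamma\Big).$$

The first entry of the minimum is the minimax rate. The other two improve on it when the optimal loss or the variation is small.

**Regret Upper Bound of the Intermediate Regime.** The logarithmic bound degrades with the square root of the corruption, even though the switch is irreversible.

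**Theorem 4.3.** *In the stochastic regime with adversarial corruptions, ProjLBINFV achieves*

$$R_T=O\big(R^{\rm sto}+\sqrt{CHMR^{\rm sto}}\big).$$

## 5 Conclusion

We treated an SSP episode as a multi-play action and obtained one algorithm with minimax adversarial regret, up to a logarithmic factor, and $O(\log T)$ stochastic regret. Its gap-dependent terms involve loss variances and no hitting time. The results assume known transitions, and the logarithmic bounds assume a unique optimal policy. Removing these assumptions, the factor $\sqrt A$, and the dependence of the gap-free term on $H$ remains open.

## References

- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
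- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.
- L. Chen, R. Jain and H. Luo. Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*, 2022.
- L. Chen and H. Luo. Finding the stochastic shortest path with low regret: The adversarial cost and unknown transition case. *ICML*, 2021.
- L. Chen, H. Luo and A. Rosenberg. Policy optimization for stochastic shortest path. *COLT*, 2022.
- L. Chen, H. Luo and C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. *COLT*, 2021.
- C. Dann, C.-Y. Wei and J. Zimmert. Best of both worlds policy optimization. *ICML*, 2023a.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023b.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
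- S. Ito, T. Tsuchiya and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. *COLT*, 2022.
- T. Jin, L. Huang and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. *NeurIPS*, 2021.
- T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. *NeurIPS*, 2020.
- E. Johnson, A. Rumi, C. Pike-Burke and P. Rebeschini. Stochastic shortest path with sparse adversarial costs. arXiv:2511.00637, 2025.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Li, T. Tsuchiya and K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. Preprint, 2026a.
- M. Li, T. Tsuchiya and K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026b.
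- S. Nakamura, Y. Kuroki and W. Chen. Multi-play combinatorial semi-bandit problem. arXiv:2509.09933, 2025.
- A. Rosenberg and Y. Mansour. Stochastic shortest path with adversarially changing costs. *IJCAI*, 2021.
- T. Tsuchiya, S. Ito and J. Honda. Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits. *AISTATS*, 2023.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Properties of the Decision Set

Throughout the appendices, $\mathbb E_t$ denotes expectation given the past and the distributions chosen for episode $t$.

**Lemma A.1.** *Property (1) holds whenever $H\ge2SM_{\max}$.*

*Proof.* Let $P_*$ be the transition matrix of $\pi^*$ on non-goal states. Then $G=\sum_{h\ge1}P_*^{h-1}$ and $G^2=\sum_{h\ge1}hP_*^{h-1}$.

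Let $p_s$ be the probability of visiting $s$ from $s_0$. The strong Markov property gives $G(s_0,s)=p_sG(s,s)$ and $p_sG(s,u)\le G(s_0,u)$. Therefore

$$H\sum_{h>H}P_*^{h-1}(s_0,u)\le\sum_sG(s_0,s)G(s,u)\le G(s_0,u)\sum_sG(s,s)\le SM_{\max}\,G(s_0,u).$$

Dividing by $H$ proves the claim. ∎

By (1), the occupancies of $\pi^*$ form a point $w^*\in\mathcal W$. Write $z^*$ for its time-weighted occupancy. For a nonnegative loss vector $c$ with loss-to-go $v_c$ under $\pi^*$, the formula for $G^2$ gives

$$\langle c,z^*\rangle\le\sum_sG(s_0,s)v_c(s)\le M\max_sv_c(s).\tag{6}$$

We also have $\|z^*\|_1\le HM$.

**Lemma A.2.** *Executing $w(t)$ has finite expected length, and its expected loss is at most $\langle\ell(t),x(t)\rangle$. Moreover, $\mathbb E_tN_i(t)=e_i(t)$, and both algorithms satisfy $\mathbb E_t\hat\ell(t)=\ell(t)$.*

*Proof.* By induction on $h\le H$, arm $i$ is played at step $h$ with probability $(w_h)_i$.

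Let $f_k$ be the vector of expected plays in steps $H+1,\dots,H+k$, with $f_0=0$. If $f_k\le w_\infty$, then $\mathrm{out}f_{k+1}=\mathrm{in}\,w_H+\mathrm{in}f_k\le\mathrm{out}\,w_\infty$. Since arms are chosen in proportion to $w_\infty$, it follows that $f_{k+1}\le w_\infty$. Hence the expected numbers of plays are at most $x(t)$, which bounds the length and the loss.

Given the past, the route is independent of the current losses. Thus $\mathbb E_tY_i(t)=e_i(t)\ell_i(t)$, and both estimators are unbiased. ∎

Finally, choose a maximizer of $x_i$ over $\mathcal W$ for each arm, and let $\bar w$ be their average. Set $w^\circ=(1-1/T)w^*+\bar w/T$. Then $x_i^\circ\ge n_i/(dT)$, so

$$\varphi_i(x_i^\circ+\lambda z_i^\circ)\le\varphi_i(x_i^\circ)\le\gamma.\tag{7}$$

## B Proof of Theorem 3.1

### B.1 Preparatory Lemma

Let $\kappa(\rho)=\rho-\log(1+\rho)$. We have $\kappa(\rho)\le\rho^2$ for $\rho\ge-\frac12$, and $\kappa(\rho)\le\rho^2/2$ for $\rho\ge0$. The following is the standard OFTRL bound in the form we need.

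**Lemma B.1.** *Let $\mathcal Y\subseteq\prod_i[0,2n_i]$ be compact and convex, and let $y^\circ\in\mathcal Y$ have positive coordinates. Let $\psi_t(y)=\sum_i\beta_i(t)\varphi_i(y_i)$ with positive nondecreasing weights, and let $y(t)$ minimize $\langle q(t)+\sum_{k<t}\hat\ell(k),y\rangle+\psi_t(y)$ over $\mathcal Y$. Suppose that $r_i(t)>-\beta_i(t)$ and*

$$\langle\hat\ell(t)-q(t),y-y(t)\rangle=\sum_ir_i(t)\Big(\frac{y_i}{y_i(t)}-1\Big)\quad\text{for all }y\in\mathcal Y.\tag{8}$$

*Then, for every $m\ge1$,*

$$\sum_{t\le m}\langle\hat\ell(t),y(t)-y^\circ\rangle\le\psi_m(y^\circ)+\sum_{t\le m}\sum_i\beta_i(t)\,\kappa\Big(\frac{r_i(t)}{\beta_i(t)}\Big).$$

*Proof.* Let $\Phi_t=\min_{y\in\mathcal Y}\{\langle\sum_{k\le t}\hat\ell(k),y\rangle+\psi_t(y)\}$, with $\psi_0=0$ and $\Phi_0=0$. Take a positive $y\in\mathcal Y$ and put $\delta_i=y_i/y_i(t)-1$. The Bregman divergence of $\psi_t$ from $y(t)$ to $y$ is $\sum_i\beta_i(t)\kappa(\delta_i)$.

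First-order optimality of $y(t)$, the inequality $\psi_t\ge\psi_{t-1}$, and (8) give

$$\Big\langle\sum_{k\le t}\hat\ell(k),y\Big\rangle+\psi_t(y)\ge\Phi_{t-1}+\langle\hat\ell(t),y(t)\rangle+\sum_i\big(r_i(t)\delta_i+\beta_i(t)\kappa(\delta_i)\big).$$

For $\rho>-1$, the minimum of $\rho\delta+\kappa(\delta)$ over $\delta>-1$ is $-\kappa(\rho)$, attained at $1+\delta=1/(1+\rho)$. Hence

$$\Phi_t\ge\Phi_{t-1}+\langle\hat\ell(t),y(t)\rangle-\sum_i\beta_i(t)\,\kappa\big(r_i(t)/\beta_i(t)\big).$$

Sum over $t$ and bound $\Phi_m$ by its objective at $y^\circ$. ∎

### B.2 Proof of Theorem 3.1

Apply Lemma B.1 to the episodes after $\tau$, with $y=x+\lambda z$, $q=0$ and $\beta_i=9/\lambda$. By (2) and $\lambda H\le1$, we have $y_i\le2n_i$ and $y_i\le3e_i$. Condition (8) holds with $r_i=y_i\hat\ell_i\in[0,3Y_i]$. Using (7),

$$\sum_{t>\tau}\langle\hat\ell(t),y(t)-y^\circ\rangle\le\frac{9d\gamma}\lambda\mathbb 1[\tau<T]+\frac\lambda2\sum_{t>\tau}\|Y(t)\|_2^2.$$

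The steps at which arm $i$ is played within the window are distinct positive integers, so their sum is at least $N_i^2/2$. Since $Y_i^2\le N_iY_i$,

$$\mathbb E_t\|Y(t)\|_2^2\le\sum_i\ell_i(t)\,\mathbb E_tN_i(t)^2\le2\langle\ell(t),z(t)\rangle.$$

After taking expectations, this cancels the term $\lambda z(t)$ in $y(t)$. Also, $\langle\ell(t),y^\circ\rangle\le\langle\ell(t),x^*+\lambda z^*\rangle+3H/T$. Thus

$$\mathbb E\sum_{t>\tau}\langle\ell(t),x(t)-x^*\rangle\le\Big(\frac{9d\gamma}\lambda+3H\Big)\Pr[\tau<T]+\lambda\,\mathbb E\sum_{t>\tau}\langle\ell(t),z^*\rangle.$$

Take $c=\sum_t\ell(t)$ in the adversarial regime and $c=T\ell$ otherwise. The policy $\pi^*$ is optimal for $c$, so comparison with the fastest policy gives $v_c\le DT$. By (6),

$$\sum_{t>\tau}\langle\ell(t),z^*\rangle\le DMT\,\mathbb 1[\tau<T]+HM\sum_t\varepsilon_t,$$

where the last term appears only under corruption. The inequalities $H\le1/\lambda$ and $\lambda DMT\le d\gamma/\lambda$ finish the proof. ∎

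## C Proof of Theorems in Section 4

Let $\tau$ be the first episode with $U_t>\Theta$, or $T$ if there is none. The event $\{t\le\tau\}$ is determined before episode $t$. Write $\bar U=\mathbb EU_\tau$.

### C.1 Preparatory Lemmas

The first lemma is the usual bound for online ridge regression (cf. Azoury and Warmuth, 2001).

**Lemma C.1.** *For every arm $i$ and every $\mu\in[0,1]$,*

$$\sum_{t\le\tau}Z_i(t)^2\le\sum_{t\le\tau}\big(Y_i(t)-N_i(t)\mu\big)^2+H^2\gamma.$$

*Proof.* Omit the index $i$. Since $q(t)\in[0,1]$, we have $|Z(t)|\le N(t)\le H$. Define

$$B_t=H^2+\sum_{k\le t}N(k)^2,\qquad F_t(\mu)=H^2\mu^2+\sum_{k\le t}(Y(k)-N(k)\mu)^2.$$

Then $F_{t-1}(\mu)=\min F_{t-1}+B_{t-1}(\mu-q(t))^2$. Adding the next square and minimizing gives

$$\min F_t=\min F_{t-1}+Z(t)^2\big(1-N(t)^2/B_t\big).$$

Consequently,

$$\sum_{t\le\tau}Z(t)^2\le F_\tau(\mu)+H^2\sum_{t\le\tau}\frac{N(t)^2}{B_t}\le F_\tau(\mu)+H^2\log(1+T).$$

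The claim follows from $1+\log(1+T)\le\gamma$. ∎

The second lemma bounds the noise of the optimal arms by the occupancy of the suboptimal ones. It is the reason that $V$ replaces the hitting time.

**Lemma C.2.** *In the stochastic regime, with or without corruption, every $t\le\tau$ satisfies*

$$\sum_{i\in I^*}\sigma_i^2\,x_i(t)\sqrt{\chi_i(t)}\le2V\sum_{j\in J^*}x_j(t).$$

*Proof.* Take $\delta\in\mathcal T_t$ with $\|\delta\|_2\le1$, and put $f=x(t)\circ\delta$. For a state $u$, define

$$c_{ui}=G(s(i),u)-\sum_sP(s|i)G(s,u).$$

Multiply $\mathrm{out}f(s)=\mathrm{in}f(s)$ by $G(s,u)$ and sum over $s$. This gives $\sum_ic_{ui}f_i=0$.

Since $G=I+P_*G$, we have $c_{ui}=\mathbb 1[i=u^*]$ for $i\in I^*$. Therefore

$$x_{u^*}(t)\,|\delta_{u^*}|\le\sum_{j\in J^*}|c_{uj}|\,x_j(t).$$

The maximum of $|\delta_{u^*}|$ over the unit ball of $\mathcal T_t$ is $\sqrt{\chi_{u^*}(t)}$. Multiply by $\sigma_{u^*}^2$ and sum over $u$.

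It remains to show that $\sum_u\sigma_{u^*}^2|c_{uj}|\le2V$. The sum $\sum_uG(s(j),u)\sigma_{u^*}^2$ is the expression defining $V$, evaluated at the optimal arm of $s(j)$. The sum $\sum_{s,u}P(s|j)G(s,u)\sigma_{u^*}^2$ is at most the same expression evaluated at $j$. Both are at most $V$. ∎

### C.2 Common Analysis

#### C.2.1 General Regret Upper Bound

**Lemma C.3.** *In each regime, $U_\tau\le\Theta+2H$, and*

$$\mathbb E\sum_{t\le\tau}\langle\ell(t),x(t)-x^*\rangle\le\bar U+2H,\tag{9}$$

$$R_T\le2\bar U+2H+\lambda HMC.\tag{10}$$

*Proof.* Let $y$ be the total occupancy of a point of $\mathcal W$. By (2), the vector with entries $\delta_i=y_i/x_i(t)-1$ lies in $\mathcal T_t$. Hence

$$\langle\hat\ell(t)-q(t),y-x(t)\rangle=\langle g(t),\delta\rangle=\langle r(t),\delta\rangle,$$

which is (8). Moreover,

$$\|r(t)\|_2\le\|g(t)\|_1\le2\sum_iN_i(t)\le2H.$$

It follows that $|r_i(t)|\le\beta_i(t)/2$ and $\beta_i(t+1)\le2\beta_i(t)$. Therefore

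$$\beta_i(t)\,\kappa\Big(\frac{r_i(t)}{\beta_i(t)}\Big)\le\frac{r_i(t)^2}{\beta_i(t)}=\gamma\,\frac{\beta_i(t+1)^2-\beta_i(t)^2}{\beta_i(t)}\le3\gamma\big(\beta_i(t+1)-\beta_i(t)\big).$$

Lemma B.1 and (7) now give $\sum_{t\le\tau}\langle\hat\ell(t),x(t)-x^\circ\rangle\le U_\tau$ on every sample path. Taking expectations and using $\langle\ell(t),x^\circ-x^*\rangle\le2H/T$ proves (9).

Next, $U_0=16dH\gamma\le\Theta$ and $U_t-U_{t-1}\le\|r(t)\|_2^2/(2H)\le2H$. Hence $U_\tau\le\Theta+2H$.

Finally, Markov's inequality gives $\Pr[\tau<T]\le\bar U/\Theta$. By Theorem 3.1, the episodes after $\tau$ contribute at most $\bar U+\lambda HMC$. Together with (9) and Lemma A.2, this proves (10). ∎

For a sequence of random vectors $f(t)$, define the seminorm

$$[\![f]\!]=\sum_i\Big(\mathbb E\sum_{t\le\tau}f_i(t)^2\Big)^{1/2}.$$

The Cauchy–Schwarz and Jensen inequalities give

$$[\![f]\!]^2\le d\,\mathbb E\sum_{t\le\tau}\|f(t)\|_2^2,\qquad \bar U\le16dH\gamma+4\sqrt\gamma\,[\![r]\!].\tag{11}$$

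Let $\Lambda_t$ be the linear map that sends $Z(t)$ to $r(t)$ in (5). It is determined before episode $t$. Since $x_i/e_i\le2$ and $\Pi_t$ is a contraction,

$$\|\Lambda_tf\|_2^2\le8\|f\|_2^2\quad\text{for all }f.\tag{12}$$

#### C.2.2 A Lower Bound

In the stochastic regime, with or without corruption, put

$$X_j=\mathbb E\sum_{t\le\tau}x_j(t),\qquad K=\sum_{j\in J^*}\Delta_jX_j.$$

Multiplying the flow equation in (2) by $v^*$ and summing over states gives

$$\langle\ell,x-x^*\rangle=\sum_{j\in J^*}\Delta_jx_j.\tag{13}$$

We have $\|\ell(t)-\ell\|_\infty\le\varepsilon_t$ and $\|x(t)-x^*\|_1\le4H$. The left side of (9) is therefore at least $K-4HC$, so

$$K\le\bar U+2H+4HC.\tag{14}$$

### C.3 Proof for the Stochastic Regime with and without Corruptions

We prove Theorem 4.3. Theorem 4.1 is the case $C=0$.

Split the residual as $Z=\nu+b$, where

$$\nu_i(t)=Y_i(t)-N_i(t)\ell_i(t),\qquad b_i(t)=N_i(t)\big(\ell_i(t)-q_i(t)\big).$$

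With $\xi_i=(x_i/e_i)\nu_i$, we obtain

$$r=\xi^{\rm hi}+\Pi\xi^{\rm lo}+\Lambda b.$$

Given the past and the route, the variables $\nu_i(t)$ are independent and centered. The function $y\mapsto(y-\ell_i)^2$ is 2-Lipschitz on $[0,1]$, so $\mathcal D_i(t)$ has variance at most $\sigma_i^2+2\varepsilon_t$. Consequently,

$$\mathbb E_t[\xi_i\xi_k]=0\quad(i\ne k),\qquad \mathbb E_t\xi_i^2\le\frac{x_i^2}{e_i}(\sigma_i^2+2\varepsilon_t)\le2x_i(\sigma_i^2+2\varepsilon_t).\tag{15}$$

Summed over arms and episodes, the terms containing $\varepsilon_t$ have expectation at most $8HC$. We now bound the three parts of $r$.

**High-leverage arms.** The arms in $J^*$ contribute, apart from corruption, at most

$$\sum_{j\in J^*}\sqrt{2\sigma_j^2X_j}\le\sqrt{2K\sum_{j\in J^*}\frac{\sigma_j^2}{\Delta_j}}.$$

For the at most $S$ arms in $I^*$, we use $\mathbb 1[\chi_i>1/A]\le\sqrt{A\chi_i}$. By Cauchy–Schwarz, Lemma C.2 and $\sum_jX_j\le K/\Delta_{\min}$, their corresponding contribution is at most

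$$\Big(2S\sqrt A\ \mathbb E\sum_{t\le\tau}\sum_{i\in I^*}\sigma_i^2x_i(t)\sqrt{\chi_i(t)}\Big)^{1/2}\le\sqrt{\frac{4S\sqrt A\,VK}{\Delta_{\min}}}.$$

Adding the corruption terms gives

$$[\![\xi^{\rm hi}]\!]\le4\sqrt{\Gamma K}+\sqrt{8dHC}.$$

**Low-leverage arms.** Since the coordinates of $\xi$ are uncorrelated,

$$\mathbb E_t\|\Pi_t\xi^{\rm lo}\|_2^2=\sum_{i:\chi_i\le1/A}\chi_i\,\mathbb E_t\xi_i^2.$$

In this sum, use $\chi_i\le1/A$ and $\sigma_i^2\le V$ on $J^*$. On $I^*$, use $\chi_i\le\sqrt{\chi_i/A}$ and Lemma C.2. By (15), the sum is at most

$$\Big(\frac{2V}A+\frac{4V}{\sqrt A}\Big)\sum_{j\in J^*}x_j(t)+8H\varepsilon_t.$$

Since $d=SA$, inequality (11) yields

$$[\![\Pi\xi^{\rm lo}]\!]\le\sqrt{6\Gamma K}+\sqrt{8dHC}.$$

**Prediction error.** Because $\nu_i$ is centered given the route,

$$\mathbb E_tZ_i^2=\mathbb E_t\nu_i^2+\mathbb E_tb_i^2,\qquad \mathbb E_t(Y_i-N_i\ell_i)^2\le\mathbb E_t\nu_i^2+\varepsilon_t^2\,\mathbb E_tN_i^2.$$

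Apply Lemma C.1 with $\mu=\ell_i$, and use $\sum_iN_i^2\le H^2$ and $\varepsilon_t\le1$. This gives

$$\mathbb E\sum_{t\le\tau}\|b(t)\|_2^2\le dH^2\gamma+H^2C.$$

By (11) and (12), $[\![\Lambda b]\!]\le\sqrt{8d(dH^2\gamma+H^2C)}$.

**Applying the self-bounding technique.** Inserting the three bounds into (11) gives

$$\bar U=O\big(\sqrt{\gamma\Gamma K}+dH\gamma+H\sqrt{d\gamma C}\big).$$

We substitute (14) and solve the resulting quadratic inequality in $\sqrt{\bar U}$, which is finite by Lemma C.3. We obtain

$$\bar U=O\big(R^{\rm sto}+\sqrt{CHR^{\rm sto}}\big).$$

Finally, $C\le T$ and $D\ge1$ imply

$$\lambda HMC\le H\sqrt{d\gamma MC}\le\sqrt{CHMR^{\rm sto}}.$$

Since $M\ge1$, inequality (10) completes the proof. ∎

### C.4 Proof for the Adversarial Regime

By (10), it suffices to bound $\bar U$ by each of the three expressions in Theorem 4.2.

**The minimax bound.** Lemma C.3 gives

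$$\bar U\le\Theta+2H=O\big(\sqrt{d\gamma DMT}+dH\gamma\big).$$

**The data-dependent bounds.** For any fixed $\mu\in[0,1]^d$, combining (11), (12) and Lemma C.1 gives

$$\bar U=O\bigg(dH\gamma+\Big(d\gamma\,\mathbb E\sum_{t\le\tau}\|Y(t)-N(t)\circ\mu\|_2^2\Big)^{1/2}\bigg).$$

For point masses, $\|Y(t)-N(t)\circ\mu\|_2^2\le H^2\|\ell(t)-\mu\|_\infty^2$. Optimizing over $\mu$ proves the bound with $H^2Q$.

For $\mu=0$, we have $\|Y(t)\|_2^2\le H\sum_iY_i(t)$. By Lemma A.2 and (9),

$$\mathbb E\sum_{t\le\tau}\sum_iY_i(t)\le L^*+\bar U+2H.$$

Solving for $\bar U$ gives $\bar U=O(\sqrt{d\gamma HL^*}+dH\gamma)$. ∎

## D Proof of Proposition 2.1

In this appendix, $x(t)$ is the vector of expected plays of the policy used in episode $t$, and $X_i=\mathbb E\sum_{t\le T}x_i(t)$. Identity (13) holds for every policy of finite expected length.

**Lemma D.1.** *Let arm $i$ have Bernoulli losses, and let $0<\delta\le\ell_i/4$. Suppose that every occupancy $x$ satisfies $\langle\Delta,x\rangle\ge\delta x_i$, with equality for some $x$ with $x_i>0$. Then*

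$$\liminf_{T\to\infty}\frac{X_i}{\log T}\ge\frac{\sigma_i^2}{24\delta^2}.$$

*Proof.* We may assume $\sigma_i>0$. Form a second instance by lowering the mean of arm $i$ by $2\delta$. The occupancy attaining equality shows that the optimal loss decreases by some $\eta>0$.

In the new instance, the regret of an occupancy $x$ is $\langle\Delta,x\rangle-2\delta x_i+\eta$. It is nonnegative, and it is at least $\eta-2\delta x_i$. Let

$$E=\Big\{\sum_tx_i(t)\le\frac{\eta T}{4\delta}\Big\}.$$

On $E$, the regrets of the occupancies sum to at least $\eta T/2$ in the new instance. On $E^c$, they sum to at least $\eta T/4$ in the original instance. Write $\mathbb P$ and $\mathbb P'$ for the original and new laws of the history, including the player's random seed. Markov's inequality gives $\mathbb P(E^c)+\mathbb P'(E)=O(T^{-1/3})$.

The Bretagnolle–Huber inequality states that this sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). By the chain rule,

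$$\mathrm{KL}(\mathbb P,\mathbb P')=X_i\,\mathrm{kl}(\ell_i,\ell_i-2\delta)\le X_i\frac{4\delta^2}{(\ell_i-2\delta)(1-\ell_i+2\delta)}\le\frac{8\delta^2X_i}{\sigma_i^2}.$$

Hence $8\delta^2X_i/\sigma_i^2\ge\frac13\log T-O(1)$. ∎

**Proof of (a).** For $j\in J'$, apply the lemma with $\delta=\Delta_j$. Equality is attained by playing $j$ at the first visit to $s(j)$ and following $\pi^*$ at all other times. The claim follows from $R_T=\sum_j\Delta_jX_j$. ∎

**Proof of (b).** Let $n=(S-2)/2$. The states are $s_0$, $n$ decision states, $n$ noisy states and one quiet state. The actions are as follows.

- At $s_0$, one action has zero loss and leads to a uniformly random decision state.
- At decision state $k$, one action has zero loss and leads to the quiet state. A second action has deterministic loss $\Delta_{\min}$ and leads to noisy state $k$.
- At the quiet state and each noisy state, one action reaches the goal with probability $1/(4V)$ and otherwise stays. Its loss is exactly $\frac12$ at the quiet state and Bernoulli with mean $\frac12$ at a noisy state.
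- Every other action stays in place and has loss $1$.

The gaps on $J^*$ are $\Delta_{\min}$ and $1$, and the variance parameter is $4V\cdot\frac14=V$.

By flow conservation, the occupancy of each noisy arm is $4V$ times that of the arm entering its state. With $\delta=\Delta_{\min}/(4V)\le\frac18$, this gives

$$\langle\Delta,x\rangle\ge\delta\sum_{i\text{ noisy}}x_i.$$

For each noisy arm, the policy that deviates from $\pi^*$ only to enter that arm's state attains the equality required by Lemma D.1. Applying the lemma to all $n$ noisy arms,

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge n\delta\cdot\frac{1/4}{24\delta^2}=\frac{(S-2)V}{48\Delta_{\min}}.\qquad∎$$
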